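# Joint Neighbor Lists for Optimal Active Search of Rare Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search for a rare concept starts from a few positive seeds and a very large unlabeled pool. Scalable methods such as SEALS keep only a small candidate pool around the labeled examples. We determine exactly how much of a linear concept can be guaranteed to survive such a restriction, with no assumption on the data. Every pool in $\mathbb R^d$ admits neighbor lists, indexed by tuples of examples, with the following property. For a concept with $m$ positives, the list of $s$ random seeds has $O(d^2m)$ entries and contains, in expectation, at least a fraction
$$1-\frac{\lfloor d/2\rfloor}{s+1}$$
of the remaining positives. No learner does better in the worst case, even if it scans all $n$ examples and adaptively labels $o(n)$ of them. In particular, exactly $\lfloor d/2\rfloor$ seeds are needed before the cost of discovery stops depending on the size of the pool. The result extends to fragmented and non-separable concepts.

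## 1 Introduction

The concepts that matter most in a large dataset, such as a new kind of abuse or an unusual road hazard, often make up a tiny share of it. A practitioner typically has a handful of examples and wants the rest. Random labeling costs about $n/m$ labels per positive, so the aim is to use the seeds to make the cost independent of $n$.

Coleman et al. [1] proposed SEALS, which selects only among the nearest neighbors of labeled examples. It nearly matched a global scan on ten billion images. Their analysis assumes $d-1$ well-spread seeds, linear separability, and the ability to label any point of a continuum. They leave finite pools and non-separable data open. Ordinary neighbor lists cannot work on every pool: if each example has $k+1$ copies, a $k$-nearest neighbor search never leaves the copies of its initial examples. This raises two questions. Does every dataset admit *some* small candidate pool that is as good as a global scan in the worst case? How many seeds does it take to locate one?

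In this paper, we answer both questions with Joint Neighbor Lists (JNL), which assign neighbors to the seeds as a group. JNL uses no labels to form its candidates, and their number does not depend on $n$. It misses at most a fraction $\lfloor d/2\rfloor/(s+1)$ of a linear concept (Theorem 1). This is optimal among all adaptive learners with a sublinear budget, for every $d$ and $s$ (Theorem 2). For a concept in $q$ fragments, the exact numerator is $q\lfloor d/2\rfloor$.

The resulting transition is abrupt. With $\lfloor d/2\rfloor-1$ seeds, finding one more positive can take $\Omega(n/d)$ labels. With one more seed, $O(d^2m)$ labels give recall at least $1/(\lfloor d/2\rfloor+1)$ on every pool. This happens at half the VC dimension, where the standard generalization bounds are vacuous. The reason is topological: the tuples that small halfspaces cut from a random subsample project to simplices that do not cross.

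## 2 Related Work

**Active learning** of halfspaces through the origin is label-efficient under isotropic log-concave distributions [2], but arbitrary pools can require $\Omega(n)$ labels [3]. Rare halfspaces are hard even under a Gaussian unless the pool is very large [4]. Sharma [5] shows that unlimited unlabeled data can replace membership queries under support conditions. We allow any finite pool.

**Active search** is usually studied under a Bayesian model [6]. Other work lets the learner request positives from a region of its choice [7], or combines positive examples with membership queries [8]. Our seeds are drawn once, and only pool examples can be labeled.

**Learning from positive and unlabeled data** gives the closest earlier guarantees. VC and leave-one-out arguments yield a miss rate of order $d/s$ [9, 10, 11]. To our knowledge, they give nothing with fewer than about $d$ seeds. For unions of $q$ halfspaces with $d\ge4$, the VC dimension is $\Theta(dq\log q)$ [12], which exceeds our numerator by an unbounded factor. The idea of predicting one positive from the others also underlies monotone compression [13].

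**List learning** supplies one of our tools. One-inclusion prediction [10] was extended to lists in [14]. Our Lemma 3 is the sharp density bound of Pabbaraju [15], which rests on the polynomial method of Hanneke et al. [16]. We include its proof. We apply it with seed positions as the inputs and pool examples as the labels.

**Discrete geometry** supplies the other. The exponent $\lfloor d/2\rfloor$ appears in Clarkson and Shor's count of small halfspaces [17], and we use their sampling technique. Their global count is not enough here, because we need every subfamily to be sparse. For that we use the Grünbaum–Kalai–Sarkaria inequality, in the balanced form conjectured by Kalai, Nevo and Novik [18]. Adiprasito [19] proved the general inequality for piecewise linear embeddings, and his theorem would give Theorem 1 with another factor of $d$ in the budget. We give a short direct proof (Lemma 2) that combines van Kampen's parity lemma [20] with the characteristic-two method of Papadakis and Petrotou [21, 22]. We claim no priority for that inequality.

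## 3 Problem Statement

The pool $U$ consists of $n$ examples with arbitrary embeddings in $\mathbb R^d$, where $d\ge2$. Different examples may share an embedding. The concept is an unknown set $P\subseteq U$ of $m$ positives. Halfspaces are closed and need not pass through the origin.

A halfspace is *$M$-shallow* if it contains at most $M$ examples. A set of examples is *$(q,M)$-confined* if it is covered by $q$ halfspaces that are each $M$-shallow. A linearly separable concept is $(1,m)$-confined. Separability is not required: if some halfspace has full recall and precision $\pi$, the concept is $(1,m/\pi)$-confined, however the labels inside are arranged. The learner knows $q$ and $M$. We write
$$r=\lfloor d/2\rfloor,\qquad D=qr.$$

### 3.1 Active Search

The learner receives $U$ and a uniformly random set $S$ of $s<m$ positives. It may then label $T$ examples adaptively. Its *recall* is the fraction of $P\setminus S$ that it labels.

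### 3.2 Active Learning

The input is the same, but the learner outputs a set $\widehat P\subseteq U$. Its *relative error* is $|\widehat P\,\triangle\,P|/m$. We divide by $m$ so that predicting no positives has error 1.

## 4 Joint Neighbor Lists (JNL)

JNL differs from ordinary neighbor lists in two ways:

1. A list belongs to a tuple of examples.
2. All lists are chosen together, so that among any $s+1$ positives, all but $D$ appear in the list of the others.

In a product set, a *line in direction $j$* consists of all tuples obtained from one tuple by varying its $j$th entry. The list size is
$$\ell=11(r+1)^2\binom{D+1}{r+1}M.$$
For $q=1$, this is at most $11d^2M$.

> **Algorithm 1: JNL**
>
> *Offline, given $U,q,M,s$:*
> 1. Let $\mathcal W\subseteq U^{s+1}$ be the tuples whose entries form a $(q,M)$-confined set.
> 2. By maximum flow, let each line choose at most $\ell$ of its members in $\mathcal W$, so that each tuple in $\mathcal W$ is chosen by all but at most $D$ of the lines through it.
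>
> *Online, given the seeds:*
>
> 3. Order the seeds randomly and insert a blank at a uniformly random position. This specifies a line.
> 4. Let $\mathcal C$ be the examples that fill the blank to give a tuple chosen by that line. Label $\mathcal C$.

**Sample complexity.** The main result is that step 2 is always feasible. All proofs are in the Appendix.

**Theorem 1.** *For every pool in $\mathbb R^d$ and every $(q,M)$-confined concept with more than $s$ positives, JNL labels at most $\ell$ examples and has expected recall at least*
$$1-\frac{q\lfloor d/2\rfloor}{s+1}.$$

The candidate pool is only polynomially larger than a linear concept, so learning inside it is cheap.

**Corollary 1.** *Suppose $P$ is linearly separable and $m\le M\le2m$. Then $O(d^3/\epsilon)$ labels suffice for expected relative error at most $\lfloor d/2\rfloor/(s+1)+\epsilon$.*

Neither bound involves the pool size, the prevalence or a margin, even logarithmically.

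**Index construction.** The lists do not depend on the concept, and selection is a single lookup. Building them takes time $n^{O(s)}$, however. JNL therefore establishes what is achievable and is not a practical index.

**Computational savings.** For comparison, standard tools give a guarantee with an ordinary similarity index. Such an index takes any vector and returns the examples with the largest inner products. On normalized embeddings this is nearest neighbor search.

**Proposition 1.** *Suppose $P$ is linearly separable and the coordinates are $B$-bit rationals. A learner that accesses $U$ only through $\mathrm{poly}(d,B)$ similarity searches, reading at most $m+1$ results from each, achieves expected recall at least $1-d/(s+1)$. It labels at most $\mathrm{poly}(d,B)$ negatives.*

## 5 Lower Bounds

The following bounds hold for every learner, including those that scan the whole pool and have unlimited computation. In both parts, the concept is random and is exactly the set of examples in a union of $q$ halfspaces. It is therefore $(q,m)$-confined.

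**Theorem 2.** *Fix $d\ge2$, $q\ge1$, $s\ge0$ and $N\ge2$.*

*(a) There is an instance with $m=s+1$ and $n\le(s+1)N$ on which every learner with budget $T$ has expected recall at most*
$$\max\left\{0,\;1-\frac{D}{s+1}\right\}+\frac TN.$$

*(b) For all integers $h,c\ge1$ with $m=Dhc>s$, there is an instance with $m$ positives and $n\le mN^h$ on which every learner with budget $T$ has expected recall at most*
$$1-\frac{D}{s+1}\left(1-e^{-(s+1)/D}\right)+\frac sh+\frac TN.$$

Part (a) matches Theorem 1 exactly as $n\to\infty$ with $T=o(n)$. Its concepts are as small as the model allows. Part (b) covers arbitrarily large concepts. For large $h$ and $N$, it matches the miss rate of Theorem 1 up to the factor $1-e^{-(s+1)/D}$, which exceeds $0.99$ once $s\ge5D$.

Intuitively, hiding a positive costs two dimensions, which is enough to place it among many decoys on a parabola. The constructions do this $\lfloor d/2\rfloor$ times. Theorem 1 says that no arrangement of the data hides positives more cheaply.

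## 6 Discussion and Conclusion

**The value of a global scan.** For linearly separable concepts, Theorem 2 and Proposition 1 bound what is lost by using only similarity search. In the worst case, scanning improves the miss rate from at most $d/(s+1)$ to $\lfloor d/2\rfloor/(s+1)$ and no further. We do not know whether the optimal rate can be reached with an ordinary index, or in time polynomial in both $n$ and $d$.

**Latent structure.** In 256 dimensions the worst-case threshold is 128 seeds. The success of SEALS with five positive seeds must therefore come from structure in the embeddings. The proof identifies one sufficient kind. On a particular pool, $D$ can be replaced by the largest length for which the confined tuples contain a thick family, as defined in Section 7.1.

**Conclusion.** Every pool admits candidate lists of size independent of $n$ that attain the best worst-case recall of any search with a sublinear budget. For $s\ge\lfloor d/2\rfloor$ seeds of a linear concept, that recall is $1-\lfloor d/2\rfloor/(s+1)$. For fewer seeds it is zero.

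## 7 Appendix

### 7.1 Proof of JNL on arbitrary pools

For a family $\mathcal E$ of tuples, let $\lambda(\mathcal E)$ be the number of lines that meet it, summed over all directions. A nonempty family is *thick* if every line that meets it contains more than $\ell$ of its members. A tuple is *shallow* if its entries lie in one $M$-shallow halfspace. We write $\mathcal W_J$ for the projection of $\mathcal W$ onto a set $J$ of positions.

We prove Theorem 1 first, and then the lemmas it uses.

**Proof of Theorem 1.** We may assume $s+1>D$.

**Step 1: If $|J|>D$, then $\mathcal W_J$ has no thick subfamily.** Suppose $\mathcal G\subseteq\mathcal W_J$ is thick. Freeze all but $D+1$ positions at the values of one member. The resulting slice is still thick, so we may assume $|J|=D+1$.

Each member of $\mathcal G$ has $qr+1$ entries covered by $q$ shallow halfspaces, so $r+1$ of its entries lie in one of them. Hence there is a set $A$ of $r+1$ positions and a subfamily $\mathcal G'$, whose members are all shallow on $A$, with
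$$|\mathcal G'|\ge|\mathcal G|\Big/\binom{D+1}{r+1}.$$

Partition $\mathcal G'$ by the entries outside $A$, apply Lemma 1 to each part, and sum. This bounds $|\mathcal G'|$ by $11(r+1)M$ times the number of lines with direction in $A$ that meet $\mathcal G$. By thickness, there are fewer than $|\mathcal G|/\ell$ such lines in each direction. Therefore
$$|\mathcal G'|<\frac{11(r+1)^2M\,|\mathcal G|}{\ell}=|\mathcal G|\Big/\binom{D+1}{r+1},$$
a contradiction.

**Step 2: The lists exist.** By Step 1 and Lemma 3, the choice required in step 2 of Algorithm 1 is possible.

**Step 3: Bounding the miss rate.** Let $z$ be uniform in $P\setminus S$, so that the expected recall is $\Pr(z\in\mathcal C)$. Put $z$ in the blank. The result is a uniformly random tuple of $s+1$ distinct positives, and it is independent of the position of the blank. It belongs to $\mathcal W$ because $P$ is confined. At most $D$ of the $s+1$ lines through it fail to choose it, so $\Pr(z\notin\mathcal C)\le D/(s+1)$. $\square$

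Lemma 1 says that every family of shallow $(r+1)$-tuples is sparse. The idea is to subsample until each halfspace contains only its own tuple, and then project away one dimension.

**Lemma 1.** *Every family $\mathcal E\subseteq U^{r+1}$ of shallow tuples satisfies $|\mathcal E|\le11(r+1)M\,\lambda(\mathcal E)$.*

**Proof.**

**Step 1: General position.** Since $d\le2r+1$, we may regard the pool as lying in $\mathbb R^{2r+1}$. Call the last axis vertical. For each $\sigma\in\mathcal E$, fix an $M$-shallow halfspace $H_\sigma$ containing its entries. Without changing the examples it contains, move it slightly so that its boundary is not vertical and passes through no example.

Take disjoint copies $V_0,\dots,V_r$ of $U$, and regard $\mathcal E$ as a subset of $V_0\times\dots\times V_r$. Perturb these vertices so that their vertical projections are in general position in $\mathbb R^{2r}$, without changing membership in any $H_\sigma$. Each $H_\sigma$ contains at most $(r+1)M$ vertices.

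Each $H_\sigma$ is closed under moving up or under moving down. By symmetry, assume the first holds on a subfamily $\mathcal E'$ with $|\mathcal E'|\ge|\mathcal E|/2$.

**Step 2: Subsampling.** Keep each vertex independently with probability $p=1/((r+1)M)$. Say that $\sigma\in\mathcal E'$ *survives* if the kept vertices in $H_\sigma$ are exactly its own $r+1$ vertices. This has probability at least
$$p^{r+1}(1-p)^{1/p-1}\ge p^{r+1}/e.$$
A line can contain a survivor only if its $r$ fixed vertices are kept, which has probability $p^r$.

**Step 3: Survivors do not cross.** Suppose two vertex-disjoint survivors $\sigma,\tau$ have projections whose convex hulls meet. Then a vertical line meets $\operatorname{conv}\sigma$ at a point $a$ and $\operatorname{conv}\tau$ at a point $b$. Say $b$ is at least as high as $a$. Since $a\in H_\sigma$, also $b\in H_\sigma$. Some vertex of $\tau$ therefore lies in $H_\sigma$. That vertex is kept and does not belong to $\sigma$, which contradicts the survival of $\sigma$.

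Lemma 2 thus applies to the projected survivors. Taking expectations gives
$$\frac{p^{r+1}|\mathcal E|}{2e}\le2p^r\lambda(\mathcal E).$$
The claim follows because $4e<11$. $\square$

Here, points of $\mathbb R^{2r}$ are in *general position* if any $2r+1$ or fewer are affinely independent. Two vertex-disjoint $r$-simplices *cross* if their convex hulls meet. In general position, small perturbations do not change which pairs cross. We use two classical facts about points in general position in $\mathbb R^{2r}$, for $r\ge1$ [20].

- **(F1)** Two $r$-dimensional cycles modulo 2 with disjoint vertex sets have an even number of crossing pairs of simplices.
- **(F2)** If $V_0,\dots,V_r$ are disjoint sets of three points each, then the number of unordered crossing pairs of vertex-disjoint simplices in $V_0\times\dots\times V_r$ is odd.

For $r=1$, these say that two closed polygons cross an even number of times, and that a straight-line drawing of $K_{3,3}$ has an odd number of crossings.

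**Lemma 2.** *Let $V_0,\dots,V_r$ be disjoint finite sets whose union is in general position in $\mathbb R^{2r}$. If no two vertex-disjoint members of $\mathcal E\subseteq V_0\times\dots\times V_r$ cross, then $|\mathcal E|\le2\lambda(\mathcal E)$.*

**Proof.** Give each vertex $v$ an indeterminate $\xi_v$. Let $\mathbb F$ be the field of rational functions in these over $\mathbb F_2$. Call a function $\omega:V_0\times\dots\times V_r\to\mathbb F$ a *stress* if, for every $i$ and every line $L$ in direction $i$,
$$\sum_{\sigma\in L}\omega_\sigma=0\qquad\text{and}\qquad\sum_{\sigma\in L}\omega_\sigma\,\xi_{\sigma_i}=0.$$
For a function supported on $\mathcal E$, these are $2\lambda(\mathcal E)$ linear equations in $|\mathcal E|$ unknowns. It therefore suffices to show that every stress supported on $\mathcal E$ is zero.

Let $\Delta(\sigma,\tau)=\prod_{i=0}^r(\xi_{\sigma_i}+\xi_{\tau_i})$. In characteristic two, this vanishes whenever $\sigma$ and $\tau$ share a vertex. Define
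$$Q(\omega)=\sum_{\{\sigma,\tau\}\text{ crossing}}\omega_\sigma\omega_\tau\,\Delta(\sigma,\tau),\qquad R(\omega)=\sum_\sigma\omega_\sigma^2\prod_{i=0}^r\xi_{\sigma_i}.$$
We show that $Q=R$ on all stresses.

**Step 1: $Q$ and $R$ are additive on stresses.** For $R$, this holds because squaring is additive. For $Q$, let $\omega,\omega'$ be stresses. Make a slightly perturbed second copy of all the vertices, so that both copies together are in general position. Let $\chi(\sigma,\tau)$ indicate whether $\sigma$ crosses the perturbed copy of $\tau$. For vertex-disjoint pairs this is the original crossing relation, and all other pairs have $\Delta=0$. Summing over ordered pairs and expanding $\Delta$ gives
$$
\begin{aligned}
Q(\omega+\omega')-Q(\omega)-Q(\omega')
&=\sum_{\sigma,\tau}\chi(\sigma,\tau)\,\omega_\sigma\omega'_\tau\,\Delta(\sigma,\tau)\\
&=\sum_{I\subseteq\{0,\dots,r\}}\ \sum_{\sigma,\tau}\chi(\sigma,\tau)\Big(\omega_\sigma\prod_{i\in I}\xi_{\sigma_i}\Big)\Big(\omega'_\tau\prod_{i\notin I}\xi_{\tau_i}\Big).
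\end{aligned}
$$
By the stress equations, each function in parentheses sums to zero on every line. It is thus an $r$-cycle over $\mathbb F$, and hence an $\mathbb F$-linear combination of cycles over $\mathbb F_2$. By (F1), each inner sum vanishes.

**Step 2: A spanning set of stresses.** Let $Z_i$ be the space of functions $f:V_i\to\mathbb F$ with $\sum_vf(v)=\sum_vf(v)\xi_v=0$. The space of stresses is $Z_0\otimes\dots\otimes Z_r$. For distinct $a,b,c\in V_i$, define a function supported on these three vertices by
$$f(a)=\xi_b+\xi_c,\qquad f(b)=\xi_a+\xi_c,\qquad f(c)=\xi_a+\xi_b.$$
It belongs to $Z_i$, and such functions span $Z_i$. Indeed, subtracting multiples of them reduces any element to one supported on at most two vertices, which must be zero. So the stresses are spanned by products $\omega=f_0\otimes\dots\otimes f_r$ of such functions.

**Step 3: $Q=R$ on the spanning set.** For the triple $a,b,c$ supporting $f_i$, put
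$$\delta_i=(\xi_a+\xi_b)(\xi_a+\xi_c)(\xi_b+\xi_c).$$
For distinct $u,v$ in the triple, $f_i(u)f_i(v)(\xi_u+\xi_v)=\delta_i$. Every crossing pair in the support of $\omega$ therefore contributes $\prod_i\delta_i$ to $Q(\omega)$. By (F2), $Q(\omega)=\prod_i\delta_i$.

On the other hand,
$$\sum_vf_i(v)^2\xi_v=\xi_a(\xi_b^2+\xi_c^2)+\xi_b(\xi_a^2+\xi_c^2)+\xi_c(\xi_a^2+\xi_b^2)=\delta_i,$$
so $R(\omega)=\prod_i\delta_i$ as well. Both forms are additive, and both are multiplied by $\alpha^2$ when $\omega$ is multiplied by $\alpha$. Hence $Q=R$ on all stresses.

**Step 4: Putting it together.** If a stress $\omega$ is supported on $\mathcal E$, then $Q(\omega)=0$, so $R(\omega)=0$. Clear denominators so that every $\omega_\sigma$ is a polynomial. All exponents in $\omega_\sigma^2$ are even. In each monomial of $\omega_\sigma^2\prod_i\xi_{\sigma_i}$, the variables with odd exponent are therefore exactly those of $\sigma$. Terms from different $\sigma$ cannot cancel, so $\omega=0$. $\square$

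The last lemma converts the absence of thick families into lists, with no increase in list size.

**Lemma 3** ([15, 16]). *Let $t>D$ and $\mathcal W\subseteq U^t$. Suppose $\mathcal W_J$ has no thick subfamily whenever $|J|>D$. Then each line can choose at most $\ell$ of its members in $\mathcal W$ so that every tuple in $\mathcal W$ is chosen by at least $t-D$ lines.*

**Proof.** Identify the examples with distinct real numbers, so that every function on tuples is a polynomial. Call an exponent *light* if it is less than $\ell$, and *heavy* otherwise.

**Step 1: If $|J|>D$, the functions on $\mathcal W_J$ are spanned by monomials with a light exponent in $J$.** Since no subfamily is thick, we can list $\mathcal W_J$ as $z^1,z^2,\dots$ so that each $z^a$ lies on a line containing at most $\ell$ of $z^a,z^{a+1},\dots$. Let $j$ be the direction of that line. The indicator of the line is a polynomial in the variables other than $j$. Multiply it by a polynomial of degree less than $\ell$ in variable $j$ that equals 1 at $z^a$ and 0 at the later members on the line.

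The product is 1 at $z^a$ and 0 at every later member. These products form a triangular basis, and each of their monomials has a light exponent.

**Step 2: The functions on $\mathcal W$ are spanned by monomials with at most $D$ heavy exponents.** Suppose a monomial is heavy exactly on $J$, with $|J|>D$. Rewrite its factor in the variables $J$ using Step 1, and leave the other factor alone. Every resulting monomial has fewer heavy exponents. Repeat.

**Step 3: Counting dimensions.** Let $\mathcal A\subseteq\mathcal W$. From the monomials in Step 2, choose a basis of the functions on $\mathcal A$. The basis elements that are light in position $j$ have degree less than $\ell$ along every line in direction $j$. The functions on $\mathcal A$ with that property form a space of dimension $\sum_L\min(|L\cap\mathcal A|,\ell)$, summed over the lines in direction $j$. Each basis element is light in at least $t-D$ positions. Summing over $j$ gives
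$$(t-D)|\mathcal A|\le\sum_{\text{all lines }L}\min(|L\cap\mathcal A|,\ell).\tag{1}$$

**Step 4: The flow.** Join a source to each tuple of $\mathcal W$ with capacity $t-D$. Join each tuple to its $t$ lines with capacity 1, and each line to a sink with capacity $\ell$. If $\mathcal A$ is the set of tuples on the source side of a cut, the cut has capacity at least
$$(t-D)|\mathcal W\setminus\mathcal A|+\sum_L\min(|L\cap\mathcal A|,\ell).$$
By (1), this is at least $(t-D)|\mathcal W|$. An integral maximum flow therefore saturates all source edges and gives the required choices. $\square$

**Proof of Corollary 1.** Form $\mathcal C$ without labeling it. It has at most $22d^2m$ examples. If it is nonempty, label $k=\lceil22d^2(d+1)/\epsilon\rceil$ independent uniform draws from it.

For a realizable class of VC dimension $v$, the one-inclusion predictor trained on $k$ draws has expected error at most $v/(k+1)$ [10]. Here $v\le d+1$, so it makes at most $\epsilon m$ errors on $\mathcal C$ in expectation. Output the seeds together with the predicted positives in $\mathcal C$. By Theorem 1, the expected number of positives outside $\mathcal C\cup S$ is at most $mr/(s+1)$. $\square$

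### 7.2 Proof of the lower bounds

**Proof of Theorem 2.**

**Step 1: Encoding intervals.** An example is a pair $(i,[a,b])$, where $i\in\{1,\dots,r\}$ and $a\le b$ are integers. Embed it as
$$\big(e_i,\ (a+b)e_i,\ -ab\big)\in\mathbb R^r\times\mathbb R^r\times\mathbb R.$$
The first $r$ coordinates sum to 1, so all examples lie in an affine space of dimension $2r\le d$. For $\theta\in\mathbb Z^r$, take the linear function with coefficients $\big((-\theta_i^2)_i,\ \theta,\ 1\big)$. Its value at this example is $(\theta_i-a)(b-\theta_i)$, which is nonnegative exactly when $\theta_i\in[a,b]$.

Use $q$ such halfspaces, and give each its own range of integers, with the ranges disjoint. A *group* is a pair consisting of an index $i$ and a range, so there are $D$ groups. Each group has an independent hidden integer, uniform in its range, and its examples are intervals inside that range. An example is positive exactly when it contains the hidden integer of its group.

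**Step 2: Part (a).** Let $D'=\min(D,s+1)$, and use ranges of $N$ integers. In each of $D'$ groups, include all $N$ one-point intervals. Add $s+1-D'$ copies of the full range of the first group. Then $m=s+1$ and $n\le(s+1)N$.

Exactly one positive is not a seed. With probability $D'/(s+1)$, it is a one-point interval. Given the seeds, it is then uniform among the $N$ such intervals of its group, and every other unlabeled example is negative. The learner finds it with probability at most $T/N$.

**Step 3: Part (b).** We use paths in a tree, as in [23]. Identify each range with the leaves, in order, of a complete $N$-ary tree of depth $h$. In each group, include $c$ copies of the leaf interval of every node other than the root. The positives of a group are the copies of the nodes on a uniformly random root-to-leaf path. Thus $m=Dhc$ and $n\le mN^h$.

Call a positive *hidden* if it is strictly deeper than every seed in its group. Reveal each path down to its deepest seed. The continuation of each path is still uniform. Until the learner labels a hidden positive, all answers are determined by the revealed information. Given that information and the learner's random choices, its queries up to that moment follow a fixed sequence. Each example in the sequence is a hidden positive with probability at most $1/N$. So the learner labels a hidden positive with probability at most $T/N$.

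Let $z$ be uniform in $P\setminus S$. The $s+1$ examples of $S\cup\{z\}$ occupy at least $D(1-e^{-(s+1)/D})$ groups in expectation. By exchangeability, $z$ is a deepest one among them in its group with probability at least
$$\frac{D}{s+1}\left(1-e^{-(s+1)/D}\right).$$
In that case $z$ is hidden unless it shares a node with a seed, an event of probability at most $s/(Dh)\le s/h$. Combining these bounds proves (b). $\square$

### 7.3 Search with an ordinary similarity index

This section uses the ability to search from any vector, which is also considered in the appendix of [1]. The argument combines hard-negative mining with the standard leave-one-out bound for linear programs [11].

**Proof of Proposition 1.** Identify affine functions $w$ with vectors in $\mathbb R^{d+1}$. By separability, some $w$ is at least 1 on $P$ and at most 0 on $U\setminus P$. The standard size bound for solutions of linear systems gives one with $\|w\|_\infty\le\Gamma$, for a known $\Gamma=2^{\mathrm{poly}(d,B)}$. For $Z\subseteq P$, let $w_Z$ be the lexicographically smallest point of the nonempty polytope
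$$\{w:\ \|w\|_\infty\le\Gamma,\quad w\ge1\text{ on }Z,\quad w\le0\text{ on }U\setminus P\}.$$

For $Z=S$, the index provides a separation oracle. Given $w$, first check the box and seed constraints. Then read the examples in decreasing order of $w$, labeling them while $w>0$, and stop at the first negative. Such a negative gives a violated constraint. If there is none, $w$ is feasible. Each call reads at most $m+1$ results and labels at most one negative.

The ellipsoid method finds the lexicographic minimum of a rational polytope with a number of separation calls polynomial in the dimension and in the bit length of a constraint [24, Chapter 6]. Compute $w_S$ in this way and call the oracle once more at $w_S$. This labels every positive on which $w_S>0$.

Now fix a set $Z$ of $s+1$ positives. The point $w_Z$ is also the lexicographic minimum subject only to some $d+1$ linearly independent constraints that are tight at it. If all of these were seed constraints, $w_Z$ would be the constant 1, which is infeasible when the pool contains a negative. (If the pool contains none, labeling examples until the first negative, as a preliminary step, finds everything.) So at most $d$ elements of $Z$ contribute one of these constraints.

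For every other $z\in Z$, we have $w_{Z\setminus\{z\}}=w_Z$ and $w_Z(z)\ge1$. Hence $z$ is found from the seeds $Z\setminus\{z\}$. Averaging over $z$ and $Z$ bounds the miss rate by $d/(s+1)$. $\square$
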